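# On the volume of the intersection of randomly rotated convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $e^{o(N)}$, the typical volume of the set of $x\in\mathbb R^N$ satisfying a fixed number of constraints $U_iA_ix\in K_i$, where the $U_i$ are independent random rotations. The $K_i$ are arbitrary convex bodies of dimension $O(N)$ lying in balls of radius $O(\sqrt N)$, and the matrices $A_i$ are bounded and nondegenerate. Volumes below $e^{-MN}$, with $M$ arbitrary but fixed, are not distinguished from zero. The answer is a replica symmetric formula of Gardner's type, and the solvability of its equations locates the capacity. All constraints are hard, and no product structure, symmetry or smoothness is assumed.

**Résumé.** Nous déterminons, à un facteur $e^{o(N)}$ près et au-dessus d'un seuil arbitraire $e^{-MN}$, le volume typique défini par un nombre fixé de contraintes convexes soumises à des rotations aléatoires. Les corps convexes sont quelconques, de dimension $O(N)$ et contenus dans des boules de rayon $O(\sqrt N)$ ; les applications linéaires sont bornées et non dégénérées. Le résultat est une formule du type de Gardner.

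## 1. Introduction

Fix an integer $p\ge1$. For $i=1,\dots,p$ let $K_i\subset\mathbb R^{N_i}$ be a convex body, let $A_i$ be an $N_i\times N$ matrix, and let $U_i\in SO(N_i)$ be independent Haar rotations. We ask for the typical size, for large $N$, of
$$\Theta=\operatorname{vol}\{x\in\mathbb R^N:\ U_iA_ix\in K_i,\ i=1,\dots,p\}.\tag{1}$$
Write $B$ for the unit Euclidean ball. Our only assumption is that, for a constant $R\ge1$:

**(H)** $N_i\le RN$, $K_i\subset R\sqrt N B$, $\|A_i\|\le R$, each $A_i$ has at least $N/R$ singular values not smaller than $1/R$, and $\sum_iA_i^TA_i\ge R^{-2}I$.

If all $A_i=I$, then $\Theta$ is the volume of the intersection of $p$ randomly rotated bodies. If $p=1$ and $A_1$ is an isometric embedding, it is the volume of a random section of proportional dimension. If $p=2$, $A_1=I$ and $A_2$ is a matrix of patterns whose law is invariant under left and right rotations, then $\Theta$ has the law of $\operatorname{vol}\{J\in K_1:A_2J\in K_2\}$. The Gardner problem for Gaussian patterns, with the ball in place of the sphere, is the case where $K_1$ is a ball and $K_2$ is a shifted orthant cut by a large ball.

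Gardner [8] computed her volume by replicas. Shcherbina and Tirozzi [15,16] proved her formula for $\pm1$ patterns; see also [19]. These proofs add one coupling or one pattern at a time, so they depend on the particular shapes of the two sets. It is pointed out in [15], however, that convexity is what makes a complete solution possible. We show that, for random rotations, convexity alone is enough.

Replica formulas for rotationally invariant patterns are due to Kabashima and Shinzato [11,17], and the functional (3) below has the form of the free energy of Opper and Winther [14]. Rigorous results for such matrices include convex minimization with separable costs [9], high temperature spin systems [7], and the spherical perceptron with a bounded continuous potential [13]. The last of these needs no convexity, but a bounded potential does not express a hard constraint. Concentration of overlaps for general log-concave Gibbs measures is proved in [3].

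On the geometric side, [10,1] decide when randomly rotated cones meet, [12] finds phase transitions in the averaged formulas of integral geometry, and [5] gives bounds for $\operatorname{vol}(K\cap UK)$ when $K$ is symmetric. These works do not give the typical value of (1).

To state the result, put $\mathcal X=\bigoplus_i\mathbb R^{N_i}$ and $\alpha_i=N_i/N$. Let $z=(z_i)$ be a standard Gaussian vector in $\mathcal X$. For a measure $f$ on $\mathcal X$ and $\theta=(\theta_i)_{i\le p}$, with $\theta_i=(a_i,h_i)\in[0,\infty)^2$, define
$$\varphi_f(\theta)=\frac1N\,\mathbb E\log\int\exp\Big\{\sum_i\Big(-\frac{a_i}2|x_i|^2+\sqrt{h_i}\,(z_i,x_i)\Big)\Big\}f(dx).\tag{2}$$
Let $\varphi_K$, $\varphi_0$ and $\varphi_A$ correspond respectively to Lebesgue measure on $K=\prod K_i$, to Lebesgue measure on $\mathcal X$, and to the image of Lebesgue measure on $\mathbb R^N$ under $Ax=(A_ix)_i$. The first is a sum of $p$ terms, each involving a single body. The other two are explicit:
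$$\varphi_0(\theta)=\sum_i\alpha_i\psi(\theta_i),\qquad \psi(a,h)=\frac12\log\frac{2\pi}a+\frac h{2a},$$
$$\varphi_A(\theta)=\frac12\log2\pi-\frac1{2N}\log\det Q+\frac1{2N}\sum_ih_i\operatorname{tr}(A_iQ^{-1}A_i^T),\qquad Q=\sum_ia_iA_i^TA_i .$$
Set
$$\mathcal P(\theta,\hat\theta)=\varphi_K(\theta)+\varphi_A(\hat\theta)-\varphi_0(\theta+\hat\theta).\tag{3}$$
A *critical point* is a point of $[0,\infty)^{4p}$ at which the three terms are finite and all partial derivatives of $\mathcal P$ vanish (one-sided derivatives on the boundary). As in [15], we write $\log_{(MN)}X=\log\max\{X,e^{-MN}\}$. The words *with high probability* mean with probability at least $1-e^{-cN}$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on the fixed numerical parameters, and not on the bodies or matrices.

**Theorem 1.1.** *Assume (H), and fix $M,\varepsilon>0$.*

*(a) $\mathcal P$ takes the same value at all its critical points. Denote it by $F$, and put $F=-\infty$ if there is no critical point.*

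*(b) With high probability,*
$$\big|N^{-1}\log_{(MN)}\Theta-\max\{F,-M\}\big|\le\varepsilon .$$

*(c) There is $r=r(p,R,M)>0$ such that, if $F\ge-M$, then with high probability the system $U_iA_ix+y_i\in K_i$, $i\le p$, is solvable for every $y\in\mathcal X$ with $|y|\le r\sqrt N$. If $F=-\infty$ for the bodies $K_i+\varepsilon\sqrt NB$, then with high probability the set in (1) is empty.*

Since $N^{-1}\log_{(MN)}\Theta$ is bounded, it is self-averaging and its mean is $\max\{F,-M\}+o(1)$. We obtain no rate of convergence. We also use the rotations in an essential way, so the $\pm1$ patterns of [15] are not covered.

For two bodies $K,L\subset R\sqrt NB$ in $\mathbb R^N$ and $\Theta=\operatorname{vol}(K\cap UL)$, the number $F$ is the critical value of a function of four variables (see Section 3.5):
$$\varphi_K(a_1,h_1)+\varphi_L(a_2,h_2)-\frac12\log\frac{2\pi}{a_1+a_2}-\frac{h_1+h_2}{2(a_1+a_2)}.\tag{4}$$
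We give two consequences.

**Corollary 1.2.** *Let $K,L\subset R\sqrt NB$ be origin-symmetric convex bodies of volume one, and fix $\varepsilon>0$. With high probability, the three quantities*
$$\operatorname{vol}(K\cap UL),\qquad \mathbb E\operatorname{vol}(K\cap UL),\qquad \Psi=\sup_{\rho>0}\frac{\operatorname{vol}(K\cap\rho B)\operatorname{vol}(L\cap\rho B)}{\operatorname{vol}(\rho B)}$$
*agree up to a factor $e^{\varepsilon N}$.*

For example, let $K=L=[-\frac12,\frac12]^N$ and $I(t)=\int_{-t}^te^{-s^2/2}ds$. Then (4) is critical at $h_1=h_2=0$, $a_1=a_2=4t^2$, where $t\approx1.40$ solves $I(t)=4te^{-t^2/2}$. Hence $\operatorname{vol}(K\cap UK)^{1/N}\to I(t)^2/(2\sqrt\pi\,t)\approx0.890$ in probability.

The second consequence plays the role of Gardner's critical value $\alpha_c$. If $K$ meets $\rho\sqrt NB$, let $w_K(\rho)$ be the supremum of $N^{-1}\mathbb E(z,m(z))$ over measurable maps $m:\mathbb R^N\to K$ with $\mathbb E|m|^2\le\rho^2N$.

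**Corollary 1.3.** *Let $K,L\subset R\sqrt NB$ be convex bodies, fix $M,\varepsilon>0$, and put*
$$\Delta=\sup_\rho\{w_K(\rho)^2+w_L(\rho)^2-\rho^2\},$$
*the supremum being over those $\rho$ for which both terms are defined. If $\Delta\le-\varepsilon$, then $K\cap UL$ is empty with high probability. If $\Delta\ge\varepsilon$ and both bodies have volume at least $e^{-MN}$, then $\operatorname{vol}(K\cap UL)\ge e^{-C(R,M,\varepsilon)N}$ with high probability.*

## 2. Method and results

The proof in [15] has three parts: concavity of a partial entropy, a cavity computation for a smooth Hamiltonian, and removal of the smoothing. We keep this plan. Each part needs a different argument here, because there are no individual spins or patterns to remove.

We consider measures $f,g$ on $\mathcal X$ of three kinds: Lebesgue measure on a convex body, the image of Lebesgue measure under an injective linear map, and $e^{-u}dx$ with $\nabla^2u$ bounded below by a positive constant. For such a pair we put $\mathcal P=\varphi_f(\theta)+\varphi_g(\hat\theta)-\varphi_0(\theta+\hat\theta)$. Let $\langle\cdot\rangle$ be the Gibbs average associated with (2), let $\dot x=x-\langle x\rangle$, and set
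$$\chi_i^f(\theta)=N_i^{-1}\mathbb E\langle|\dot x_i|^2\rangle,\qquad q_i^f(\theta)=N_i^{-1}\mathbb E|\langle x_i\rangle|^2 .$$
Differentiation and Gaussian integration by parts give
$$\mathbb E(z_i,\langle x_i\rangle)=N_i\sqrt{h_i}\,\chi_i^f,\qquad \partial_{a_i}\varphi_f=-\tfrac12\alpha_i(\chi^f_i+q^f_i),\qquad\partial_{h_i}\varphi_f=\tfrac12\alpha_i\chi^f_i.\tag{5}$$
So the critical points are the solutions of
$$\chi_i^f(\theta)=\chi_i^g(\hat\theta)=\frac1{a_i+\hat a_i},\qquad q_i^f(\theta)=q_i^g(\hat\theta)=\frac{h_i+\hat h_i}{(a_i+\hat a_i)^2}.\tag{6}$$
We denote these common values by $\chi_i^*$ and $q_i^*$.

The first step identifies every critical value with one maximum of entropy. A *state* is a probability measure $\nu=\nu_z$ on $\mathcal X$ depending measurably on $z$. We write $m=m(z)$ for its mean and $s_f(\nu)=-N^{-1}\mathbb E\,D(\nu|f)$ for its entropy. Here $D(\nu|f)=\int\log(d\nu/df)\,d\nu$, with the value $+\infty$ if $\nu$ has no density. The partial entropy $S_f(\chi,q,\omega)$ is the supremum of $s_f(\nu)$ over the states such that, for all $i$,
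$$\mathbb E\int|x_i-m_i|^2d\nu\le N_i\chi_i,\qquad \mathbb E|m_i|^2\le N_iq_i,\qquad \mathbb E(z_i,m_i)\ge N_i\omega_i .$$
An empty supremum is $-\infty$. For $\sigma\ge0$ put
$$\mathcal F^\sigma(f,g)=\sup\Big\{S_f(\chi,q,\omega)+S_g(\chi,q,\hat\omega)-\sum_i\frac{\alpha_i}2\log(2\pi e\chi_i)\Big\},$$
where $\chi_i>0$, $\omega_i,\hat\omega_i\ge0$ and $q_i=\omega_i^2+\hat\omega_i^2+\sigma$. Write $\mathcal F=\mathcal F^0$.

**Theorem 2.1.** *At any critical point, $\mathcal P=\mathcal F(f,g)$ and*
$$\mathcal F^\sigma(f,g)\le\mathcal F(f,g)+\sqrt\sigma\sum_i\alpha_i\sqrt{q_i^*}/\chi_i^*.$$

The proof rests on concavity in the mean and the *logarithm* of the variance. We obtain it by the method of Cordero-Erausquin, Fradelizi and Maurey [6].

The second step treats smooth Hamiltonians. We start with two independent systems in Gaussian fields and identify their coordinates one at a time, in random bases. Each step involves only a random two-dimensional marginal, which is almost Gaussian because correlations vanish. Write $U=\operatorname{diag}(U_1,\dots,U_p)$.

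**Theorem 2.2.** *Let $f=e^{-u}dx$ and $g=e^{-v}dx$ with $u,v\in C^2$. Suppose that both Hessians lie between $\Lambda^{-1}I$ and $\Lambda I$, that $|\nabla u(0)|,|\nabla v(0)|\le\Lambda\sqrt N$, and that $\Lambda^{-1}\le\alpha_i\le\Lambda$. Then critical points exist, and all of them satisfy $a_i,\hat a_i\in[\Lambda^{-1},\Lambda]$ and $h_i,\hat h_i\le C(p,\Lambda)$. For each $\varepsilon>0$, with high probability,*
$$\Big|\frac1N\log\int e^{-u(Ux)-v(x)}dx-\mathcal F(f,g)\Big|\le\varepsilon .$$

The last step is the passage to hard constraints. A smooth model cannot distinguish a solvable system from one that is solvable up to an error $o(\sqrt N)$. Nor can such an error be absorbed in the interior of the bodies: a cube, for instance, has inradius of order one. What we prove is that the set of *admissible translations* contains a ball of radius of order $\sqrt N$.

Let $\gamma_\delta$ be the Gaussian measure on $\mathcal X$ with covariance $\delta I$, $0<\delta\le1$. For the measures $f,g$ defining $\varphi_K,\varphi_A$, put
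$$f_\delta=(e^{-\delta|x|^2/2}f)*\gamma_\delta,\qquad g_\delta=(e^{-\delta|x|^2/2}g)*\gamma_\delta,\qquad F_\delta=\mathcal F(f_\delta,g_\delta).$$
The Hessians of their potentials lie between $\delta/(1+\delta^2)$ and $1/\delta$, and the gradients at the origin have length at most $R\sqrt{pN}/\delta$. Thus Theorem 2.2 applies with $\Lambda=\Lambda(p,R,\delta)$.

**Theorem 2.3.** *Assume (H). There are $r,\delta_0>0$, depending only on $p,R,M$, with the following property. If $\delta\le\delta_0$ is fixed and $F_\delta\ge-M$, then with high probability*
$$K+UA\mathbb R^N\supset r\sqrt NB .$$

It is essential that $r$ does not depend on $\delta$. The Brunn–Minkowski theorem then shows that the smoothing changes $N^{-1}\log\Theta$ by $O(\sqrt\delta)$.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

For a random vector $X$ we write $\operatorname{Var}X=\langle|\dot X|^2\rangle$.

**Lemma 3.1.** *Suppose that a probability measure is the product of $e^{-|x|^2/2}$ and a log-concave measure, possibly carried by an affine subspace. Then every quadratic polynomial $T$ satisfies*
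$$\operatorname{Var}T\le|\langle\nabla T\rangle|^2+\tfrac12\operatorname{Var}\nabla T .$$

*Proof.* We follow [6], where $\langle\nabla T\rangle=0$. Replacing $x$ by $\sqrt{1-t}\,x+\sqrt t\,z$ and letting $t\to0$, we may assume a smooth density $e^{-W}$ with $\nabla^2W\ge I$. Let $\mathcal L=\Delta-(\nabla W,\nabla)$. For $k\in C_c^\infty$, Bochner's identity and the Poincaré inequality give
$$\langle(\mathcal Lk)^2\rangle\ge\langle\|\nabla^2k\|_{HS}^2\rangle+\langle|\nabla k|^2\rangle\ge2\operatorname{Var}\nabla k+|\langle\nabla k\rangle|^2 .$$
The functions $\mathcal Lk$ are dense among the centered functions of $L^2$ [6]. Hence
$$\operatorname{Var}T=\sup_k\{2\langle(\nabla T,\nabla k)\rangle-\langle(\mathcal Lk)^2\rangle\}.$$
Insert the preceding bound, and maximize separately over the mean and the centered part of $\nabla k$. ∎

Fix $\theta$ with $\varphi_f(\theta)$ finite. For $m$ in the relative interior of the support of $f$ and $\ell\in\mathbb R^p$, put $b_i=a_ie^{\ell_i}$ and
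$$\Phi(m,\ell)=\inf_\xi\log\int\exp\Big\{-\sum_i\frac{b_i}2|x_i-m_i|^2+(\xi,x-m)\Big\}f(dx).$$
The infimum is attained at a $\xi$ for which the tilted measure has mean $m$. By the implicit function theorem, $\Phi$ is smooth.

**Lemma 3.2.** *$\Phi$ is jointly concave in $(m,\ell)$.*

*Proof.* Move along a line $(m+tv,\ell+t\beta)$, keeping $\xi$ at its optimal value for $t=0$. The resulting function of $t$ lies above $\Phi$ and touches it at $t=0$. Its second derivative there is
$$\operatorname{Var}\sum_ib_i\Big((v_i,\dot x_i)-\frac{\beta_i}2|\dot x_i|^2\Big)-\sum_ib_i\Big(|v_i|^2+\frac{\beta_i^2}2\langle|\dot x_i|^2\rangle\Big).$$
By Prékopa's theorem, Lemma 3.1 applies to the law of $(\sqrt{b_i}\,\dot x_i)_{i:\,b_i>0}$. It says exactly that this expression is nonpositive. ∎

Now fix a critical point. Let $\mu,\hat\mu$ be the two Gibbs states, with means $m^*,\hat m^*$. Put $\omega_i^*=\sqrt{h_i}\chi_i^*$ and $\hat\omega_i^*=\hat h_i^{1/2}\chi_i^*$, so that $q_i^*=\omega_i^{*2}+\hat\omega_i^{*2}$. By (5), these states are admissible in the definition of $\mathcal F$, and
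$$s_f(\mu)=\varphi_f(\theta)+\sum_i\alpha_i\big(\tfrac12a_i(\chi_i^*+q_i^*)-h_i\chi_i^*\big).$$
Adding the same identity for $g$ and using (6), we obtain
$$\mathcal P=s_f(\mu)+s_g(\hat\mu)-\sum_i\frac{\alpha_i}2\log(2\pi e\chi_i^*)\le\mathcal F.\tag{7}$$

For the converse, put $w_i=\sqrt{h_i}z_i-a_im_i^*$ and $\tau_i=\operatorname{Var}_\mu x_i$. At $(m^*,0)$ an optimal $\xi$ is $w$. Thus at this point
$$\Phi=-D(\mu|f)-\tfrac12\sum_ia_i\tau_i,\qquad\nabla_m\Phi=-w,\qquad\partial_{\ell_i}\Phi=-\tfrac12a_i\tau_i ,$$
the gradient being taken along the support of $f$.

Let $\nu,\hat\nu$ be states of finite entropy, with means $m,\hat m$, admissible for a choice of parameters in $\mathcal F^\sigma$. The Gibbs variational inequality gives
$$-D(\nu|f)\le\Phi(m,\ell)+\tfrac12\sum_ib_i\operatorname{Var}_\nu x_i.$$
Take $\ell_i=\log(\chi_i^*/\chi_i)$, bound $\Phi$ by its tangent plane at $(m^*,0)$, and average over $z$. This gives
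$$s_f(\nu)\le s_f(\mu)+\sum_i\frac{\alpha_ia_i\chi_i^*}2\log\frac{\chi_i}{\chi_i^*}-\frac1N\mathbb E(w,m-m^*).\tag{8}$$

Consider one block, drop its index, and write $[X,Y]=N_i^{-1}\mathbb E(X,Y)$. Let $t=[z,m]\ge\omega$. Split $m$ and $m^*$ into components parallel and orthogonal to $z$ in this scalar product. Since $\sqrt h=(a+\hat a)\omega^*$, the Cauchy–Schwarz inequality gives
$$-[w,m]\le-\hat a\omega^*t+a\hat\omega^*\sqrt{q-t^2}\le-\hat a\omega^*\omega+a\hat\omega^*(\hat\omega+\sqrt\sigma).$$
In the same way, $-[\hat w,\hat m]\le-a\hat\omega^*\hat\omega+\hat a\omega^*(\omega+\sqrt\sigma)$. The sum of these two bounds is at most $\sqrt{\sigma q^*}/\chi^*$. Also
$$[w,m^*]=\hat a\omega^{*2}-a\hat\omega^{*2}=-[\hat w,\hat m^*].$$
Add (8) to its counterpart for $g$ and use $(a_i+\hat a_i)\chi_i^*=1$. We find $\mathcal F^\sigma\le\mathcal P+\sqrt\sigma\sum_i\alpha_i\sqrt{q_i^*}/\chi_i^*$. Together with (7), this proves the theorem. ∎

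### 3.2. Proof of Theorem 2.2

Constants $C$ here depend on $p$ and $\Lambda$. We use the following standard facts (see [4]). Let $e^{-W}$ be a probability density with $D_1\le\nabla^2W\le D_2$, where $D_1,D_2$ are constant positive diagonal matrices. Then its covariance lies between $D_2^{-1}$ and $D_1^{-1}$, and it satisfies the Poincaré inequality with constant $\|D_1^{-1}\|$. Its coordinate marginals obey the same Hessian bounds, with the corresponding submatrices. We also use that $SO(n)$, with the Hilbert–Schmidt metric, satisfies the Poincaré and logarithmic Sobolev inequalities with constant $C/n$ [2, Section 4.4].

**Step 1: critical points.** Given $\theta$, define
$$\hat a_i=1/\chi_i^f-a_i,\qquad \hat h_i=\min\{\bar h,\ q_i^f/(\chi_i^f)^2-h_i\}.$$
Define $\theta$ from $\hat\theta$ in the same way, using $g$. The covariance bounds give $\hat a_i\in[\Lambda^{-1},\Lambda]$, while (5) and Cauchy–Schwarz give $\hat h_i\ge0$. By Brouwer's theorem there is a fixed point in $([\Lambda^{-1},\Lambda]\times[0,\bar h])^{2p}$.

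At this point the first equations in (6) hold, with common value $\chi_i$, and $q_i^f,q_i^g\ge(h_i+\hat h_i)\chi_i^2$. Let $m=\langle x\rangle$ and $w_i=\sqrt{h_i}z_i-a_im_i$, and define $\hat m,\hat w$ likewise. Then
$$N^{-1}\mathbb E\{(w,m)+(\hat w,\hat m)\}=\sum_i\alpha_i\{(h_i+\hat h_i)\chi_i-a_iq_i^f-\hat a_iq_i^g\}\le0 .$$
Integration by parts in $x$ gives $w=\langle\nabla u\rangle$, so $|w-\nabla u(m)|\le C\sqrt N$. Hence $(w,m)\ge|m|^2/(2\Lambda)-CN$, and similarly for $g$. It follows that $q_i^f,q_i^g\le C$, independently of $\bar h$. For large $\bar h$ the truncation is therefore inactive, and we have a critical point. The same estimates apply to every critical point.

**Step 2: interpolation.** Fix a critical point $\vartheta^*$, and let $\vartheta=(\theta,\hat\theta)$ range over $\vartheta^*+[0,1]^{4p}$. Let $O,\hat O$ be independent copies of $U$, and let $\hat z$ be an independent copy of $z$. For a set $J$ of coordinates of $\mathcal X$, called *free*, define
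$$Z_J=\int\exp\Big\{-u(Ox)-v(\hat Oy)+\sum_{j\in J}\Big(-\frac{a_jx_j^2+\hat a_jy_j^2}2+h_j^{1/2}z_jx_j+\hat h_j^{1/2}\hat z_jy_j\Big)\Big\}\,dx\,dy_J .$$
Here $y_j=x_j$ for $j\notin J$, and $a_j,h_j,\hat a_j,\hat h_j$ are the parameters of the block containing the coordinate $j$. The variable $Z_\emptyset$ has the law of the integral in the theorem. The Gibbs measures of all the $Z_J$ have Poincaré constant at most $\Lambda$, and strong convexity gives
$$\langle|x|^2+|y|^2\rangle\le C(N+|z|^2+|\hat z|^2).\tag{9}$$

Fix $\eta\in(0,1)$. Start with all coordinates free, and remove them from $J$ one at a time until $\lceil\eta N_i\rceil$ remain in each block. This takes $\bar k\le CN$ steps. After $k$ steps, let $n_i$ be the number of free coordinates in block $i$, and put
$$G_k(\vartheta)=\frac1N\mathbb E\log Z_{J}-\sum_i\frac{n_i}N\psi(\theta_i+\hat\theta_i).$$
Then $G_0=\mathcal P$.

Let $X_i,Y_i\in\mathbb R^{n_i}$ be the free parts of block $i$ of $x$ and $y$. Set
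$$\chi_i=n_i^{-1}\mathbb E\langle|\dot X_i|^2\rangle,\qquad q_i=n_i^{-1}\mathbb E|\langle X_i\rangle|^2,\qquad\zeta_i=(1/\chi_i,\ q_i/\chi_i^2),$$
and define $\hat\chi_i,\hat q_i,\hat\zeta_i$ from $Y_i$. We have $1/\chi_i-a_i\in[\Lambda^{-1},\Lambda]$ and $q_i\le C/\eta$, and the same bounds with hats. As in (5),
$$\nabla_{\theta_i}G_k=\frac{n_i}N\big(\nabla\psi(\zeta_i)-\nabla\psi(\theta_i+\hat\theta_i)\big),\qquad\nabla_{\hat\theta_i}G_k=\frac{n_i}N\big(\nabla\psi(\hat\zeta_i)-\nabla\psi(\theta_i+\hat\theta_i)\big).\tag{10}$$

The second derivatives of $G_k$ are bounded by $C$, including at $h_i=0$. Indeed, under the expectation, $\partial_{h_i}$ acts as half the Laplacian in the corresponding field. So the second derivatives of $\mathbb E\log Z_J$ are constant multiples of the expectations of
$$\operatorname{Cov}(|X|^2,|X'|^2),\qquad\operatorname{Cov}(|\dot X|^2,|X'|^2),\qquad\operatorname{Cov}(|\dot X|^2,|\dot X'|^2)-2\|\operatorname{Cov}(X,X')\|_{HS}^2,$$
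with $X,X'$ among the $X_i,Y_i$. These expectations are $O(N)$ by the Poincaré inequality and (9).

**Step 3: removing free coordinates.** Let $I\subset J$. Write the Gibbs density of $(x_I,y_I)$ as $e^{-W(\,\cdot\,-m)}$, where $m$ is its mean, and put $\xi_j=h_j^{1/2}z_j+\hat h_j^{1/2}\hat z_j$ for $j\in I$. Then
$$\frac{Z_{J\setminus I}}{Z_J}=\int_{\mathbb R^I}\exp\Big\{-W((s,s)-m)+\sum_{j\in I}\frac{a_j+\hat a_j}2s_j^2-(\xi,s)\Big\}ds.\tag{11}$$
With $D=\operatorname{diag}((a_j)_{j\in I},(\hat a_j)_{j\in I})$ we have
$$D+\Lambda^{-1}\le\nabla^2W\le D+\Lambda.\tag{12}$$
Since $e^{-W}$ is a centered probability density and $\int\nabla We^{-W}=0$, we get $|\nabla W(0)|\le C|I|^{1/2}$. Comparison with Gaussian integrals then gives $|W(0)|\le C|I|$. The exponent in (11) has Hessian between $-2\Lambda$ and $-2/\Lambda$. A second such comparison yields
$$|\log(Z_{J\setminus I}/Z_J)|\le C(|I|+|m|^2+|\xi|^2).\tag{13}$$

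**Step 4: one cavity step.** Suppose the next coordinate to be removed lies in block $i$, and omit this index. We claim that, for fixed $\eta$ and uniformly in all other data,
$$N(G_{k+1}-G_k)=\psi(\zeta+\hat\zeta-\theta-\hat\theta)+\psi(\theta+\hat\theta)-\psi(\zeta)-\psi(\hat\zeta)+o(1).\tag{14}$$

We first show that $\langle|\dot X|^2\rangle$ is self-averaging. Its derivative under a perturbation $H'$ of the Hamiltonian is $-\operatorname{Cov}(|\dot X|^2,H')$, whose absolute value is at most $C\sqrt N\langle|\nabla H'|^2\rangle^{1/2}$. For a unit change of $z$ or $\hat z$ we have $|\nabla H'|\le C$. For $O\mapsto Oe^{tS}$ with $\|S\|_{HS}=1$, we have $H'=(\nabla u(Ox),OSx)$ and $|\nabla H'|\le C(\sqrt N+|x|)$. The rotation $\hat O$ is treated alike. By (9) and the Poincaré inequalities for the disorder, the variance of $\langle|\dot X|^2\rangle$ is at most $CN$.

Combining this with the Poincaré inequality and the covariance bound for the Gibbs measure, we obtain for two replicas
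$$\mathbb E\langle(|\dot X|^2/n-\chi)^2\rangle+\mathbb E\langle(\dot X^1,\dot X^2)^2/n^2\rangle\le C/(\eta^2N).\tag{15}$$
The same holds for $Y$.

The law of the disorder is invariant under separate rotations of $X$ and $Y$. In (11) with $|I|=1$ we may therefore replace $x_j,z_j$ by the projections of $X$ and of the free part of $z$ on a uniform unit vector $e$. Likewise we replace $y_j,\hat z_j$ by projections on an independent vector $\hat e$.

We now use the classical second moment argument for random projections, which goes back to Sudakov and to Diaconis and Freedman. Let $\phi(s,t)=\langle\exp\{\mathrm is(e,\dot X)+\mathrm it(\hat e,\dot Y)\}\rangle$. We have $\mathbb E_e\exp\{\mathrm i(e,w)\}=\exp\{-|w|^2/2n\}+o(1)$, uniformly for bounded $|w|^2/n$. Applying this and (15) to one replica and to two replicas gives
$$\mathbb E\big|\phi(s,t)-e^{-(\chi s^2+\hat\chi t^2)/2}\big|^2\to0\quad\text{for all }s,t.\tag{16}$$

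Consider the pairs $(D,W)$ on $\mathbb R^2$ with $D$ in the present bounded range, $e^{-W}$ a centered probability density, and (12) valid in the sense of convexity. They form a compact set for locally uniform convergence. This set contains the Gaussian density with variances $\chi,\hat\chi$. On it, convergence of $D$ together with convergence of the characteristic functions in a Gaussian $L^2$ norm defines the same topology. The logarithm of (11) is continuous in $(D,W,m,\xi)$, by dominated convergence.

By (16), replacing $e^{-W}$ by the Gaussian density therefore changes the logarithm of (11) by $o(1)$ in probability. It does so in mean as well, by (13) and the bound $\mathbb E(|m|^4+\xi^4)\le C_\eta$, which follows from (9).

For the Gaussian density, with $m=(m_1,m_2)$ and $b=1/\chi+1/\hat\chi-a-\hat a$, the logarithm of (11) equals
$$\frac12\log\frac{2\pi}b+\frac{(m_1/\chi+m_2/\hat\chi-\xi)^2}{2b}-\frac12\log(2\pi\chi)-\frac{m_1^2}{2\chi}-\frac12\log(2\pi\hat\chi)-\frac{m_2^2}{2\hat\chi}.$$
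Here $\mathbb Em_1^2=q$ and $\mathbb E\,m_1(e,z)=\sqrt h\chi$, and similarly for $m_2$. Products of terms from the two systems have mean zero, by the symmetry $e\mapsto-e$. Taking expectations gives (14).

**Step 5: stability.** All arguments of $\psi$ in (14) lie in a compact rectangle, depending on $\eta$, on which $\psi$ is smooth and $\nabla\psi$ is bi-Lipschitz. The right side of (14) is a second difference of $\psi$. Hence (10) gives
$$N|G_{k+1}-G_k|\le C_\eta|\nabla G_k|^2+\varepsilon_N,\qquad0<\varepsilon_N\to0.\tag{17}$$

Put $d_k=|\nabla G_k(\vartheta^*)|$, so that $d_0=0$ and $d_k\le C$. Let $d$ be the maximum of $d_k$ over a window of at most $\lambda N$ steps beginning at $k_0$. Approximate each partial derivative by a forward difference of step $t\le1$. Sum (17) over the window, both at $\vartheta^*$ and at the shifted point. Since the second derivatives are bounded,
$$d\le Cd_{k_0}+Ct+C_\eta\lambda t^{-1}(d^2+t^2+\varepsilon_N).$$
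Choose $t=\sqrt\lambda(d+\sqrt{\varepsilon_N})$, with $\lambda$ small depending on $\eta$. We get $d\le Cd_{k_0}+\sqrt{\varepsilon_N}$. A bounded number of windows covers all the steps, so $\max_kd_k\to0$. By (17), $G_{\bar k}(\vartheta^*)=\mathcal P(\vartheta^*)+o(1)$.

By (10), the final values of $q_i,\hat q_i$ at $\vartheta^*$ are $q_i^*+o(1)$. In particular, for large $N$ they are bounded independently of $\eta$. Apply (13) with $I$ equal to all the remaining free coordinates. This gives
$$|N^{-1}\mathbb E\log Z_\emptyset-\mathcal P(\vartheta^*)|\le C\eta+o(1).$$
Here $\eta$ is arbitrary, and $\mathcal P(\vartheta^*)=\mathcal F(f,g)$ by Theorem 2.1.

Finally, the derivative of $N^{-1}\log Z_\emptyset$ along a unit rotation of $O$ is at most $N^{-1}\langle|x||\nabla u(Ox)|\rangle\le C$, and similarly for $\hat O$. Concentration on the rotation groups completes the proof. ∎

### 3.3. Proof of Theorem 2.3

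In this subsection and the next, constants $C$ depend only on $p,R,M$, and **not on $\delta$**. The constants implicit in "with high probability" may depend on $\delta$.

For $x^0\in K$ and $0\le\tau\le\frac12$, let $f_{\delta,\tau}$ be the image of $f_\delta$ under $x\mapsto(1-\tau)x+\tau x^0$.

**Lemma 3.3.** *If a critical point of the pair $(f_{\delta,\tau},g_\delta)$ has $\mathcal P\ge-M$, then $C^{-1}\le\chi_i^*\le C$, $q_i^*\le C$ and $\operatorname{vol}K_i\ge e^{-CN}$ for all $i$.*

*Proof.* The measure $f_{\delta,\tau}$ is a product over the blocks. Its $i$-th factor has mass at most $\operatorname{vol}K_i$. It has density at most $\exp(CN-|x_i|^2/4)$, because $1_{K_i}*\gamma_\delta\le\exp(-\operatorname{dist}(\cdot,K_i)^2/2\delta)$. Among laws of given variance, the Gaussian has the largest entropy. So the first entropy in (7) is a sum of terms $s_i$ with
$$s_i\le N^{-1}\log\operatorname{vol}K_i,\qquad s_i\le\frac{\alpha_i}2\log(2\pi e\chi_i^*)+C-\frac{\alpha_i}4(\chi_i^*+q_i^*).$$

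For the second entropy, apply the Gibbs inequality with the function $-\sum_i|y_i-\hat m_i^*|^2/2\chi_i^*$. The integral of its exponential against any translate of $g$, and hence against $g_\delta$, is at most $(2\pi)^{N/2}\det(\sum_iA_i^TA_i/\chi_i^*)^{-1/2}$. By (H), all eigenvalues of this matrix are at least $R^{-2}/\max_i\chi_i^*$, and $n=\lceil N/R\rceil$ of them are at least $R^{-2}/\min_i\chi_i^*$. Therefore
$$s_{g_\delta}(\hat\mu)\le C+\frac n{2N}\log\min_i\chi_i^*+\frac{N-n}{2N}\log\max_i\chi_i^* .$$

Insert these bounds in (7). The inequality $\mathcal P\ge-M$ first gives $\chi_i^*,q_i^*\le C$, then $\chi_i^*\ge C^{-1}$, and finally $s_i\ge-C$. ∎

The next lemma is a form of the volume argument for Kashin's theorem, due to Szarek [18].

**Lemma 3.4.** *Let $S_i\subset R\sqrt NB$ be origin-symmetric convex bodies in $\mathbb R^{N_i}$ with $\operatorname{vol}S_i\ge e^{-MN}$, and let $S=\prod S_i$. There is $\kappa=\kappa(p,R,M)>0$ such that $S+UA\mathbb R^N\supset\kappa\sqrt NB$ with high probability.*

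*Proof.* Let $Y$ be the set of unit vectors $y\in\mathcal X$ with $y_i\in\kappa\sqrt NS_i^\circ$ for all $i$, where $S_i^\circ$ is the polar body. By separation, it suffices to show that $A^TU^Ty\ne0$ for every $y\in Y$.

The body $\kappa\sqrt NS_i^\circ$ contains $(\kappa/R)B$. By the Blaschke–Santaló inequality, $\operatorname{vol}S_i\operatorname{vol}S_i^\circ\le(\operatorname{vol}B)^2$, so its volume is at most $C^N$ times that of this ball. A packing argument gives a $C\kappa$-net of $Y$, contained in $Y$, with at most $C^N$ points. The constant $C$ does not depend on $\kappa$. If $A^TU^T$ vanishes somewhere on $Y$, then $|A^TU^Ty|\le C\kappa$ at a point $y$ of the net.

Fix such a point and an index $j$ with $|y_j|\ge p^{-1/2}$, and condition on all rotations except $U_j$. Let $n=\lfloor N/2R\rfloor$. Project the uniform unit vector $U_j^Ty_j/|y_j|$ on the top $n$ left singular vectors of $A_j$. The event $|A^TU^Ty|\le C\kappa$ confines this projection to a given ball of radius $C\kappa$. Its density is at most $(N_j/2\pi)^{n/2}$, so the event has probability at most $(C\kappa)^n$. For small $\kappa$, the union bound over the net is at most $e^{-N}$. ∎

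Now suppose $F_\delta\ge-M$. Lemma 3.3 gives $\operatorname{vol}K_i\ge e^{-CN}$. The function $w\mapsto\operatorname{vol}(K_i\cap(w-K_i))$ is supported on $2K_i$ and has integral $(\operatorname{vol}K_i)^2$. So there is $x_i^0\in K_i$ for which the symmetric body
$$S_i=(K_i-x_i^0)\cap(x_i^0-K_i)\subset R\sqrt NB$$
has volume at least $2^{-N_i}\operatorname{vol}K_i$. Use this $x^0$, and let $\kappa$ be given by Lemma 3.4 for these bodies.

We show that the bodies can be contracted by an amount independent of $\delta$ without losing the lower bound. Put $F(\tau)=\mathcal F(f_{\delta,\tau},g_\delta)$. For fixed $N$ and $\delta$, this function is continuous on $[0,\frac12]$. Indeed, by Theorem 2.2 critical points exist and stay in a compact set. Their limits are critical, and by Theorem 2.1 the critical value is unique.

Apply the contraction to the optimal state for $f_\delta$, and leave the state for $g_\delta$ unchanged. The entropies are preserved and the variances do not increase. By Lemma 3.3, $q_i^*$ and $\omega_i^*$ change by at most $C\tau$. Hence $F(0)\le\mathcal F^{C\tau}(f_{\delta,\tau},g_\delta)$. Theorem 2.1 and Lemma 3.3, used with $M+1$, now give the implication
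$$F(\tau)\ge-M-1\quad\Longrightarrow\quad F(\tau)\ge F(0)-C\sqrt\tau .$$
Choose $\tau_0\in(0,\frac12]$ with $C\sqrt{\tau_0}\le\frac12$. On $[0,\tau_0]$ the continuous function $F(\tau)$ cannot take the value $-M-1$. Therefore $F(\tau_0)\ge-M-\frac12$.

By Theorem 2.2, with high probability the smooth integral for $(f_{\delta,\tau_0},g_\delta)$ is at least $e^{-(M+1)N}$. Put $K^0=(1-\tau_0)K+\tau_0x^0$ and $\delta'=\delta(1+(1-\tau_0)^2)$. That integral is at most
$$2^{\dim\mathcal X}\,\mathbb E_z\operatorname{vol}\{x:UAx+\sqrt{\delta'}z\in K^0\}.$$
By (H), each of these volumes is at most $e^{CN}$. For a large constant $C_1$, the values $|z|>C_1\sqrt N$ thus contribute less than $e^{-(M+1)N}$. Consequently $K^0+UA\mathbb R^N$ contains a point $y$ with $|y|\le C\sqrt{\delta N}$.

Convexity gives $K\supset K^0+\tau_0S$. So, by Lemma 3.4, with high probability
$$K+UA\mathbb R^N\supset y+\tau_0(S+UA\mathbb R^N)\supset(\tau_0\kappa-C\sqrt\delta)\sqrt NB .$$
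Take $r=\tau_0\kappa/2$ and $\delta_0$ small enough. ∎

### 3.4. Proof of Theorem 1.1

Part (a) follows from Theorem 2.1. We next show that, for fixed $N$,
$$\lim_{\delta\to0}F_\delta=\mathcal F(f,g)=F.\tag{18}$$
Convolving a state with $\gamma_\delta$ preserves its mean and adds $\delta$ to each $\chi_i$. By monotonicity of relative entropy under convolution,
$$D(\nu*\gamma_\delta|f_\delta)\le D(\nu|f)+\frac\delta2\int|x|^2d\nu,$$
and similarly for $g$. Thus $\liminf F_\delta\ge\mathcal F(f,g)$.

If $\limsup F_\delta=-\infty$, then $\mathcal F(f,g)=-\infty$. By Theorem 2.1 there is then no critical point, and (18) holds.

Otherwise, take a sequence $\delta\to0$ realizing the upper limit. By Lemma 3.3 and (6), we may assume that its critical points converge, with $a_i+\hat a_i$ bounded away from zero. In the Gibbs measure for $g_\delta$, block $i$ has covariance at least $(1+\delta\hat a_i)^{-2}A_iQ_\delta^{-1}A_i^T$, where
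$$Q_\delta=\sum_i\Big(\delta+\frac{\hat a_i}{1+\delta\hat a_i}\Big)A_i^TA_i.$$
Since the $\chi_i^*$ are bounded, the limit of $Q_\delta$ is invertible. We can therefore pass to the limit in (6) and in $\mathcal P$. This produces a critical point of (3) with value $\limsup F_\delta$, and Theorem 2.1 gives (18).

**Comparison of hard and smooth constraints.** Let $V(y)=\operatorname{vol}\{x:UAx+y\in K\}$, so that $V(0)=\Theta$. The integral of Theorem 2.2 for $(f_\delta,g_\delta)$ is
$$Z_\delta=\mathbb E_z\int1_K(UAx+y)\,e^{-\delta(|Ax|^2+|UAx+y|^2)/2}dx,\qquad y=\sqrt{2\delta}\,z .$$
Put $t=2\sqrt{pR\delta}$, and take $\delta$ so small that $t\le1$. We have $|y|\le t\sqrt N$ with probability at least $\frac12$. Hence
$$\tfrac12e^{-C\delta N}\inf_{|y|\le t\sqrt N}V(y)\le Z_\delta\le\mathbb E_zV(\sqrt{2\delta}\,z).\tag{19}$$

Let a superscript $+$ refer to the bodies $K_i+t\sqrt NB$, which satisfy (H) with $R+1$. Then $Z_\delta^+\ge Z_\delta$, and (19) gives $Z_\delta^+\ge\frac12e^{-C\delta N}\Theta$. There are two cases.

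If $F_\delta^+<-M-2$ and $\delta$ is small, Theorem 2.2 shows that both $\Theta$ and $Z_\delta$ are below $e^{-MN}$ with high probability.

If $F_\delta^+\ge-M-2$, apply Theorem 2.3 to $K^+\subset K+t\sqrt{pN}B$. Comparing support functions, we find for small $\delta$ that, with high probability, $K+UA\mathbb R^N\supset\rho B$ with $\rho=r\sqrt N/2$. By the Brunn–Minkowski theorem, $V^{1/N}$ is concave on $K+UA\mathbb R^N$. Use this on the line through $0$ and $y$, whose points $\pm\rho y/|y|$ belong to that set. We obtain, for all $y$,
$$(1-|y|/\rho)_+^N\,\Theta\le V(y)\le(1+|y|/\rho)^N\,\Theta .$$
Gaussian concentration gives $\mathbb E\exp(N\sqrt{2\delta}|z|/\rho)\le e^{C\sqrt\delta N}$. So (19) yields
$$\tfrac12e^{-C\sqrt\delta N}\Theta\le Z_\delta\le e^{C\sqrt\delta N}\Theta.$$

In both cases we now apply Theorem 2.2 to $Z_\delta$. For every fixed $\delta\le\delta_1(p,R,M)$, with high probability,
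$$\big|N^{-1}\log_{(MN)}\Theta-\max\{F_\delta,-M\}\big|\le C\sqrt\delta.\tag{20}$$

**Uniformity in (18).** Replace each $K_i$ by its $n$-th Cartesian power and each $A_i$ by the direct sum of $n$ copies of itself. This preserves (H), with $N$ replaced by $nN$. It also leaves $\varphi_{f_\delta}$ and $\varphi_{g_\delta}$ unchanged, and hence every $F_\delta$. Given $\delta'<\delta\le\delta_1$, choose $n$ so large that (20) holds for both $\delta$ and $\delta'$ on an event of positive probability. Then
$$|\max\{F_\delta,-M\}-\max\{F_{\delta'},-M\}|\le2C\sqrt\delta .$$
Letting $\delta'\to0$ and using (18), we get, for every $N$,
$$|\max\{F_\delta,-M\}-\max\{F,-M\}|\le2C\sqrt\delta.\tag{21}$$
Part (b) follows from (20) and (21) on choosing $\delta$ small.

If $F\ge-M$, then (21), used with $M+2$, gives $F_\delta\ge-M-1$ for a small fixed $\delta$. Theorem 2.3 then gives the first assertion of (c).

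For the second, suppose the set in (1) contains a point. The corresponding set for the bodies $K_i+\varepsilon\sqrt NB$ then contains a ball of radius $\varepsilon\sqrt N/R$. Its volume is at least $e^{-M'N}$, with $M'=M'(R,\varepsilon)>0$. If $F=-\infty$ for the enlarged bodies, part (b) with $M'+1$ excludes this with high probability. ∎

### 3.5. Two bodies: proofs of the corollaries

Take $p=2$, $A_1=A_2=I$, $K_1=K$ and $K_2=L$. Then $\varphi_A(\hat\theta)=\psi(\hat\theta_1+\hat\theta_2)$. Since $\nabla\psi$ is injective, stationarity in $\hat\theta$ means $\hat\theta_1=\theta_2$ and $\hat\theta_2=\theta_1$. Thus the critical points and critical values of (3) are those of (4), which is the functional of the pair $(1_K,1_L)$ with a single block.

Moreover,
$$F=\sup_{\chi>0,\ \omega_1,\omega_2\ge0}\Big\{S_K(\chi,q,\omega_1)+S_L(\chi,q,\omega_2)-\frac12\log(2\pi e\chi)\Big\},\qquad q=\omega_1^2+\omega_2^2.\tag{22}$$
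If a critical point exists, this is Theorem 2.1. Otherwise it suffices to show that the right side is at most $\mathcal F(f,g)$, which equals $F$ by (18). Given states for $K$ and $L$, take their product as the state for $f$. For $g$, take the image on the diagonal of the Gaussian law with mean $\omega_2z_1+\omega_1z_2$ and covariance $\chi I$. This state has entropy $\frac12\log(2\pi e\chi)$ and $(\hat\omega_1,\hat\omega_2)=(\omega_2,\omega_1)$, which proves the inequality.

*Proof of Corollary 1.2.* In (22), take the uniform measures on $K\cap\rho B$ and $L\cap\rho B$, with $\chi=\rho^2/N$ and $\omega_1=\omega_2=0$. Stirling's formula gives $F\ge N^{-1}\log\Psi-o(1)$. The choice $\rho=R\sqrt N$ shows that $\Psi\ge e^{-CN}$. By Theorem 1.1 with $M$ large, $\Theta\ge e^{-\varepsilon N}\Psi$ with high probability.

Let $\sigma_K(\rho)$ be the fraction of the sphere of radius $\rho$ lying in $K$. It is nonincreasing, so $\sigma_K(\rho)\le\operatorname{vol}(K\cap\rho B)/\operatorname{vol}(\rho B)$. For large $N$,
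$$\mathbb E\Theta=\int\sigma_K(|x|)\sigma_L(|x|)\,dx\le\operatorname{vol}B+N\Psi\int_1^{R\sqrt N}\frac{d\rho}\rho\le N^2\Psi .$$
Markov's inequality gives $\Theta\le e^{\varepsilon N}\mathbb E\Theta$ with high probability. Since $\varepsilon$ is arbitrary, the three bounds prove the corollary. ∎

*Proof of Corollary 1.3.* Suppose $\Delta\ge\varepsilon$. Choose $\rho$ and maps $m_1,m_2$, admissible for $w_K(\rho)$ and $w_L(\rho)$, whose values $w_i=N^{-1}\mathbb E(z,m_i)\ge0$ satisfy $w_1^2+w_2^2\ge\rho^2+\varepsilon/2$. Note that $w_i\le R$, so $\rho\le2R$.

Use as states the laws of $(1-\tau)m_i(z)+\tau X_i$, where $X_1$ and $X_2$ are uniform on $K$ and $L$. Their entropies are at least $\log\tau-M$. We may take $\chi=\tau^2R^2$ and $\omega_i=(1-\tau)w_i$. For small $\tau=\tau(R,\varepsilon)$ we have $(\rho+\tau R)^2\le\omega_1^2+\omega_2^2$, so the states are admissible in (22). Hence $F\ge-C(R,M,\varepsilon)$, and Theorem 1.1(b) applies.

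Suppose instead that $\Delta\le-\varepsilon$, and enlarge both bodies by $\tau\sqrt NB$, with $\tau\le1$. If (22) were finite for the enlarged bodies, there would be admissible states with some $\omega_1,\omega_2\le R+1$. Projecting their means onto $K$ and $L$ moves them by at most $\tau\sqrt N$. This would give
$$\Delta\ge(\omega_1-\tau)_+^2+(\omega_2-\tau)_+^2-\Big(\sqrt{\omega_1^2+\omega_2^2}+\tau\Big)^2\ge-C(R)\tau ,$$
which is false for small $\tau$. So $F=-\infty$ for the enlarged bodies, and Theorem 1.1(c) shows that $K\cap UL$ is empty with high probability. ∎
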